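# Identifying Treatment Effects under an Additive Fixed Effect and Nonparametric State Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

When past outcomes affect current outcomes, conditional parallel trends generally fails, and so does adjustment for lagged outcomes. I show that two pre-treatment periods can nevertheless identify effects on the treated. The untreated outcome is the sum of a fixed effect and an unknown function of covariates, the entire outcome history, and an independent shock. This function may be nonlinear, nonseparable in the shock, and different in every period.

I assume overlap, covariates unaffected by the treatment, and no feedback to treatment or covariates from the outcomes of the two pre-treatment periods or later ones. I also assume one of two regularity conditions. Either the fixed effect is bounded below and one shock has a bounded, positive, analytic density with a regular tail, or that shock is normal. The counterfactual outcome distribution of the treated is then identified at every horizon, without completeness, relevance, or stationarity conditions. Counterexamples show that the conclusion fails with one pre-treatment period, with feedback from the last pre-treatment outcome, or without regularity. If both pre-treatment shocks are conditionally normal, the short-term effect has a closed form.

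## 1 Introduction

Difference-in-Differences (DiD) is usually motivated by a confounder that enters untreated outcomes additively. Knaus and Pfleiderer (2026) turn this motivation into a graphical calculus. One of their findings is negative: once a pre-treatment outcome affects another variable, their graphs deliver conditional parallel trends (CPT) for no conditioning set. Their multi-period results therefore exclude all outcome dynamics. The exclusion is costly, because earnings, employment and health plausibly depend on their own past.

This raises the question whether outcome dynamics destroy identification itself or only the DiD formula. This paper answers it for state dependence. Consider untreated outcomes of the form

$$Y_t=A+h_t(Y_0,\dots,Y_{t-1},U_{Y_t}),\tag{1}$$

where $A$ is a fixed effect, the shocks $U_{Y_t}$ are independent, and selection into treatment depends arbitrarily on $A$. The functions $h_1,h_2,\dots$ are unknown and unrelated to one another.

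The main result, Theorem 2, is that **two pre-treatment periods identify the distribution of the whole counterfactual outcome path of the treated**. It needs overlap and a regularity condition on $A$ and the first shock. It allows staggered treatment, time-varying covariates unaffected by the treatment, and unrestricted initial conditions. Treatment and covariates may respond to outcomes that precede the two periods, but not to later ones.

A small example shows what is at stake. Let $D$ indicate the group first treated in period 2, and let the treatment have no effect. With independent standard normal $\zeta,Z_0,Z_1,Z_2$, set

$$A=D+\zeta,\qquad Y_0=A+Z_0,\qquad Y_1=A+Z_1,\qquad Y_2=A+Y_1+Z_2 .$$

Pre-trends are exactly parallel, yet DiD reports an effect of $1$. Adjusting for both lagged outcomes reports $1/3$. Extrapolating the pre-treatment dynamics does not help, because state dependence first appears in period 2. The formula of Section 3.3 returns $0$ without any knowledge of the period-2 equation.

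The argument reverses the order of operations in DiD. Comparing two periods within a group removes the fixed effect but leaves the state dependence. I instead compare the two groups at a common value of $Y_0$, where a ratio of characteristic functions removes the state dependence. The main technical step shows that this ratio determines the distribution of the fixed effect whenever that distribution differs between the groups. If it does not differ, there is no confounding. This is why no relevance condition is needed.

Section 2 sets up the two-group model and Section 3 solves it. Section 4 treats staggered designs with covariates and shows which assumptions cannot be removed. Section 5 discusses practice and Section 6 concludes. Proofs are in the appendix.

### 1.1 Related Literature

The paper connects three strands of work. The first asks when parallel trends holds. Ghanem, Sant'Anna and Wüthrich (2022) study selection mechanisms. Renson, Dukes and Shahn (2025) and Knaus and Pfleiderer (2026) use causal graphs and flag state dependence as an obstacle. I use the structural model of the latter paper.

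The second strand identifies effects in dynamic panels, following Heckman (1981) and Arellano and Bond (1991). The closest paper is Ban, Chen and Kédagni (2026). They use the treatment group as an instrument for a constant linear autoregressive coefficient, with three pre-treatment periods and a relevance condition. The group indicator plays the same role here, but the unknown is an arbitrary transition law in each period. Linear dynamics also underlie Marx, Tamer and Tang (2024), Botosaru and Liu (2026), and Tang (2026), who allows unit-specific persistence.

Nonparametric results are available for long panels (Zhang, 2026) and for short panels under completeness conditions (Hu and Shum, 2012; Sasaki, 2015; Deaner, 2018). See also Ishimaru (2026). Several of these models allow nonadditive heterogeneity or richer feedback, so they are not nested in mine. I am not aware of an earlier short-panel result that leaves the dependence on the full outcome history unrestricted.

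The third strand is deconvolution. Theorem 1 is an analogue of the lemma of Kotlarski (1967; see Evdokimov and White, 2012) in which the law of the second error may depend arbitrarily on the first measurement. Bonhomme and Sauder (2011) use ratios of characteristic functions in static DiD. Cancelling a common factor by cross-multiplication is standard in blind channel identification (Xu et al., 1995). The use of the lowest types is a form of identification at infinity (Chamberlain, 1986). The closed form rests on Tweedie's formula (Efron, 2011) and relates to the analysis of matching bias in Ham and Miratrix (2022).

## 2 Preliminaries

Write $\overline V_j=(V_0,\dots,V_j)$, and let $\overline V_{-1}$ be empty. An object is *identified* if it is the same in any two models that satisfy the stated assumptions and generate the same observed distribution. Until Section 4 there are no covariates and $Y_j$ denotes the untreated potential outcome.

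### 2.1 Two Groups with State Dependence

There are two groups $D\in\{0,1\}$ and periods $0,\dots,H$ with $H\ge2$. Group 1 is treated from period 2 on. Outcomes follow (1), with shocks that are mutually independent and independent of $(A,D)$.

Let $\mu_d$ be the law of $A$ in group $d$, and let $K_j(\cdot\mid\overline y_{j-1})$ be the law of $h_j(\overline y_{j-1},U_{Y_j})$. The law $\mathbb P_d$ of $(A,\overline Y_H)$ in group $d$ is then given by

$$A\sim\mu_d,\qquad Y_j-A\mid (A,\overline Y_{j-1})\sim K_j(\cdot\mid\overline Y_{j-1}),\quad j=0,\dots,H.\tag{2}$$

The data are the law of $\overline Y_H$ under $\mathbb P_0$ and the law of $(Y_0,Y_1)$ under $\mathbb P_1$. The target is the law of $\overline Y_H$ under $\mathbb P_1$. Adding a constant to $A$ and subtracting it from every $h_j$ changes no outcome. I call this a *location shift*.

Neither standard strategy reaches the target. The difference $Y_2-Y_1$ contains $h_2(Y_0,Y_1,U_{Y_2})$, whose law differs between the groups. Conditioning on $(Y_0,Y_1)$ balances that term but leaves the groups with different conditional laws of $A$.

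### 2.2 Regularity

Call a density $k$ on $\mathbb R$ **regular** if it is bounded, strictly positive and real-analytic, and if $(\log k)^{(j)}(y)\to0$ as $y\to+\infty$ for some $j\ge1$. Normal, logistic, Student and Gumbel densities are regular. So are all finite mixtures of normals, which are dense in $L^1$ among densities.

**Assumption $R^{K}$** (regularity). One of the following versions holds.

- (a) $\mu_0$ and $\mu_1$ are bounded below and $K_0$ has a regular density $k$.
- (b) $K_0$ is a nondegenerate normal distribution.

The bound, the density and the normal parameters are unknown. Each version defines its own model class, and identification is asserted within each class. Version (a) covers finitely many types and every compactly supported fixed effect. Version (b) leaves the fixed effect unrestricted. Neither restricts $K_1,\dots,K_H$ or the way selection depends on $A$.

## 3 Two Pre-Treatment Periods

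### 3.1 Separating the Fixed Effect from the Shock

**Theorem 1** (two-period decomposition). *In model (2) under either version of Assumption $R^K$:*

1. *$\mu_0=\mu_1$ if and only if $Y_0$ has the same law in both groups.*
2. *If $\mu_0\ne\mu_1$, the laws of $(Y_0,Y_1)$ in the two groups identify $(\mu_0,\mu_1,K_0)$ up to a location shift.*

The proof is in Appendix A. To see the idea for version (a), let $\mu=(\mu_0+\mu_1)/2$ and shift so that its support starts at $0$. Define

$$\lambda(s)=\frac{\int e^{-sa}\,\mu_1(da)}{\int e^{-sa}\,\mu(da)},\qquad \rho(y,s)=\frac{\int e^{-sa}k(y-a)\,\mu_1(da)}{\int e^{-sa}k(y-a)\,\mu(da)}.\tag{3}$$

Both are identified as meromorphic functions on $\operatorname{Re}s>0$. The first comes from the characteristic functions of $Y_0$, whose ratio is free of $K_0$. The second comes from those of $Y_1$ given $Y_0=y$, whose ratio is free of $K_1(\cdot\mid y)$.

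The weight $e^{-sa}$ concentrates on the lowest types as $s$ grows. Define

$$\Lambda=\mu_1\otimes\mu-\mu\otimes\mu_1,\qquad b=\min\{a+a':(a,a')\in\operatorname{supp}\Lambda\}.\tag{4}$$

Informally, $b$ is the point at which selection first varies with the type. Lemma A.2 shows that, along a suitable sequence $s_n$,

$$\frac{\lambda''(s_n)}{\lambda'(s_n)}\to-b,\qquad \frac{\rho(y,s_n)-\lambda(s_n)}{-\lambda'(s_n)}\to\begin{cases}-k'(y)/k(y),&b=0,\\[4pt] \dfrac{k(y-b)-k(y)}{b\,k(y)},&b>0.\end{cases}\tag{5}$$

This determines $k$ if $b=0$. If $b>0$, it determines $k$ up to a periodic factor, which the tail condition excludes.

The difficulty is that selection is unrestricted. It may oscillate infinitely often near the lowest type, so the numerators and denominators in (5) are subject to severe cancellation. The proof deals with this by choosing $s_n$ in the complex plane.

### 3.2 The Counterfactual Distribution

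Once the law of $A$ is known, the comparison group reveals the dynamics one period at a time.

**Procedure 1** (recovering the counterfactual).

1. If $Y_0$ has the same law in both groups, use the outcome law of group 0 and stop.
2. Otherwise obtain $(\mu_0,\mu_1,K_0)$ from Theorem 1.
3. For $j=1,\dots,H$, compute the law of $A$ given $\overline Y_{j-1}$ in group 0. Deconvolve it from the observed law of $Y_j$ given $\overline Y_{j-1}$ to obtain $K_j$.
4. Run (2) forward from $\mu_1$.

**Proposition 1** (counterfactual path). *Consider model (2) under either version of Assumption $R^K$. Suppose the law of $\overline Y_{H-1}$ under $\mathbb P_1$ is absolutely continuous with respect to its law under $\mathbb P_0$. Then the law of $\overline Y_H$ under $\mathbb P_1$ is identified.*

### 3.3 A Closed Form with Normal Shocks

Let $p_d$ be the density of $Y_0$ in group $d$. Let $L_0(y_0)$ and $L_1(y_0,y_1)$ be the log odds of $D=1$ given the indicated outcomes.

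**Proposition 2** (closed form). *In model (2), let $K_0$ be normal with variance $\sigma_0^2>0$. Let $K_1(\cdot\mid y_0)$ be normal with an arbitrary mean function and variance $\sigma_1^2(y_0)>0$. Let $\mu_0,\mu_1,K_2$ be arbitrary, with $Y_2$ integrable. Then, almost surely and for $d=0,1$,*

$$\mathbb E[Y_1\mid Y_0,D=1]-\mathbb E[Y_1\mid Y_0,D=0]=\sigma_0^2\,L_0'(Y_0),\tag{6}$$

$$\sigma_1^2(Y_0)=\operatorname{Var}(Y_1\mid Y_0,D=d)-\sigma_0^2-\sigma_0^4\,(\log p_d)''(Y_0),\tag{7}$$

$$\mathbb E[Y_2\mid\overline Y_1,D=1]=\mathbb E[Y_2\mid\overline Y_1,D=0]+\sigma_1^2(Y_0)\,\partial_{y_1}L_1(\overline Y_1).\tag{8}$$

Equation (8) says that the bias of adjusting for lagged outcomes is a shock variance times the slope of the log odds of treatment. The placebo comparison (6) gives $\sigma_0^2$, and (7) then gives $\sigma_1^2$. If $L_0$ is constant, so is $L_1$, and no correction is needed.

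In the introductory example, the gap in (6) and the slope $L_0'$ both equal $1/2$, so $\sigma_0^2=1$. Equation (7) gives $\sigma_1^2=3/2-1+1/2=1$. Since $\partial_{y_1}L_1=1/3$, the correction removes the bias of $1/3$ exactly.

## 4 Multiple Time Periods and Time-Varying Covariates

### 4.1 Notation and Setting

Consider an acyclic structural causal model with an unobserved confounder $U$, covariates $X_r$, binary treatments $D_r$ and real outcomes $Y_r$. All variables take values in standard Borel spaces, and the exogenous variables are mutually independent. The confounder has no endogenous parents, and no variable affects an earlier period.

Treatment is staggered: $D_0=0$ and $D_r\ge D_{r-1}$. Let $G$ be the first treated period, with $G=\infty$ for the never-treated. From now on $Y_r$ is the observed outcome and $Y_r(\overline0)$ the never-treated potential outcome. For $t\ge g$, the usual target is

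$$ATT(g,t)=\mathbb E[Y_t\mid G=g]-\mathbb E[Y_t(\overline0)\mid G=g].$$

Fix a baseline period $m\ge0$ and let $W=(\overline X_t,\overline Y_{m-1})$.

**Assumption $R^\alpha_m$** (additive separability from period $m$). For $m\le r\le t$,

$$Y_r:=A+h_r(\overline X_r,\overline Y_{r-1},U_{Y_r})+D_r\,\tau_r(Pa(Y_r),U_{Y_r}),\qquad A=\alpha(U,\overline X_m,\overline Y_{m-1}).$$

With $m=0$ this is the single world additive separability of Knaus and Pfleiderer (2026), with lagged outcomes among the parents.

**Assumption $R^Y_m$** (no feedback from recent outcomes). No element of $\overline X_t$ or $\overline D_t$ is a descendant of $Y_m,\dots,Y_t$.

Knaus and Pfleiderer require that outcomes have no descendants at all. Here outcomes may affect all later outcomes, and outcomes before $m$ may also affect treatments and covariates.

**Assumption $R^{DX}_{g,t}$** (covariates unaffected by the treatment). No element of $\overline X_t$ is a descendant of $D_g,\dots,D_t$.

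For $t=g$, this only excludes an effect of $D_g$ on $X_g$.

**Assumption OV** (overlap). The events $\{G=g\}$ and $\{G>t\}$ have positive probability. The law of $(W,Y_m(\overline0),\dots,Y_{t-1}(\overline0))$ given $G=g$ is absolutely continuous with respect to its law given $G>t$.

For $t=g$, this involves observed variables only. Given the other assumptions, it follows for any $t$ from overlap in $(U,W)$. It also follows from overlap in $W$ if every $h_r(\overline x_r,\overline y_{r-1},U_{Y_r})$ has a positive density, even when treatment is a deterministic function of $U$.

**Assumption $R^K_m$** (regularity in period $m$). One of the following versions holds.

- (a) $A\ge\underline a(W)$ almost surely for some real function $\underline a$, and $h_m(\overline x_m,\overline y_{m-1},U_{Y_m})$ has a regular density for all $(\overline x_m,\overline y_{m-1})$.
- (b) $h_m(\overline x_m,\overline y_{m-1},U_{Y_m})$ is nondegenerate normal for all $(\overline x_m,\overline y_{m-1})$.

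### 4.2 Identification

**Theorem 2** (identification under state dependence). *Let $m+2\le g\le t$. Under Assumptions $R^\alpha_m$, $R^Y_m$, $R^{DX}_{g,t}$, OV and either version of $R^K_m$, the joint law of*

$$\big(W,\,Y_m(\overline0),\dots,Y_t(\overline0)\big)\quad\text{given }G=g$$

*is identified. Hence quantile effects on the treated are identified, and so is $ATT(g,t)$ whenever the two means exist.*

The proof is in Appendix B.

**Remark 1** (serial correlation). The proof uses the independence of the $U_{Y_r}$ over time, which DiD does not need. Some serial correlation is still covered. If $Y_r=a+\gamma_r+v_r$ with $v_r=\phi v_{r-1}+U_{Y_r}$, then $Y_r=(1-\phi)a+\phi Y_{r-1}+\gamma_r-\phi\gamma_{r-1}+U_{Y_r}$. This satisfies $R^\alpha_1$.

### 4.3 What Cannot Be Removed

**Proposition 3** (limits). *$ATT(g,g)$ is not identified after any one of the following changes to Theorem 2, with $m=0$ and all other assumptions kept.*

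1. *There is one pre-treatment period, so $g=1$.*
2. *For any $g\ge2$, the arrow $Y_{g-1}\to D_g$ is allowed, or instead the path $Y_{g-1}\to X_g\to D_g$.*
3. *For any $g\ge2$, Assumption $R^K_0$ is replaced by boundedness of $A$.*

*Parts 1 and 2 hold under each version of $R^K_0$.*

The counterexamples are in Appendix C.

**Summary:** State dependence, outcome-treatment feedback and outcome-covariate feedback all obstruct CPT, but they differ for identification. Under the stated assumptions, state dependence costs one additional pre-treatment period. No number of periods compensates for unrestricted feedback from the last one. Part 3 also shows that Theorem 2 cannot follow from the graph and additive separability alone.

## 5 Practical Considerations

**Rejected pre-trends need not end the analysis.** Model (1) permits nonparallel pre-trends. What must be defended is the constant loading of the fixed effect, the independence and regularity of the shocks, and the absence of feedback. A policy decided well before it takes effect is a natural case for excluding feedback to the treatment.

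**A different placebo test is available.** Procedure 1 uses only two outcomes of the treated cohort, besides $W$. If $g\ge m+3$, it predicts the law of the remaining pre-treatment outcomes, which is observed. Under the assumptions of Proposition 2, two periods already give a test, because the gap in (6) must be proportional to $L_0'$.

**Estimation needs separate work.** The general argument uses analytic continuation and deconvolution, and I claim no convergence rate. Equations (6)–(8) involve only conditional moments and derivatives of densities and propensity scores, so they are the natural starting point for applications.

## 6 Concluding Remarks

Additive separability has more identifying content than parallel trends extracts from it. Combined with independent shocks and the other conditions of Theorem 2, it separates heterogeneity from arbitrary state dependence in two pre-treatment periods.

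The results concern a scalar fixed effect and a continuous baseline outcome. The lower bound and the tail condition in version (a) cannot both be dropped from Theorem 1 (Remark C.1). I do not know whether either can be dropped alone.

## Appendix A: Proof of Theorem 1

Lemma A.1 finds points at which several families of Laplace transforms are nearly flat at once. Lemma A.2 derives (5) at those points. The theorem then follows by comparing two observationally equivalent models. A tilde always marks the second model.

### A.1 Classical Facts

For a finite signed measure $\nu$ on $[0,\infty)$, write $\hat\nu(s)=\int e^{-sa}\nu(da)$ for $\operatorname{Re}s\ge0$. If $\nu\ne0$, let $\ell(\nu)=\min\operatorname{supp}\nu$.

**(L1)** If $\hat\nu$ vanishes on an open interval of the imaginary axis, then $\nu=0$. This follows from Schwarz reflection and the identity theorem.

**(L2)** If $\nu\neq0$, then $\limsup_{x\to+\infty}x^{-1}\log|\hat\nu(x)|=-\ell(\nu)$.

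The inequality $\le$ is immediate. Conversely, suppose $\hat\nu(x)=O(e^{-cx})$. The Phragmén–Lindelöf principle in the two quadrants shows that $e^{cs}\hat\nu(s)$ is bounded on $\operatorname{Re}s\ge0$. The Paley–Wiener theorem applied to $e^{cs}\hat\nu(s)/(1+s)$ then gives $\ell(\nu)\ge c$.

**(L3)** If $\nu,\nu'\ne0$, then $\nu*\nu'\neq0$ and $\ell(\nu*\nu')=\ell(\nu)+\ell(\nu')$. This is Titchmarsh's convolution theorem (Hörmander, 1983, Theorem 4.3.3, applied after truncation).

### A.2 Auxiliary Lemmata

**Lemma A.1** (common flat points). *Let $\mathcal F_1,\dots,\mathcal F_J$ be uniformly bounded families of holomorphic functions on $\operatorname{Re}s>1$, and let $N_j(s)=\sup_{f\in\mathcal F_j}|f(s)|$. Suppose that, for every $\eta>0$, each family contains some $\hat\nu$ with $\nu\ne0$ and $\ell(\nu)<\eta$. Then there are points $s_n$ such that, for every $j$,*

$$N_j(s_n)>0\qquad\text{and}\qquad\sup_{f\in\mathcal F_j}|f'(s_n)|\big/N_j(s_n)\to0 .$$

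The proof adapts the classical estimate of a logarithmic derivative to an envelope of functions.

*Proof.* Rescale so that all $N_j\le1$, and fix $\eta\in(0,1)$. Choose $\hat\nu_j\in\mathcal F_j$ with $\ell(\nu_j)<\eta/J$. By (L3) and (L2), there is $x>8/\eta$ with $\prod_j|\hat\nu_j(x)|\ge e^{-\eta x}$. Each factor is at most one, so $N_j(x)\ge e^{-\eta x}$ for every $j$.

Each family is locally equicontinuous, so $N_j$ is continuous and $\log N_j$ is subharmonic. On the unit disc define

$$v_j(z)=\frac{\log N_j(x+xz/2)}{\eta x}.$$

Then $v_j\le0$ and $v_j(0)\ge-1$. The Riesz decomposition (Ransford, 1995, Section 4.5) gives a harmonic $u_j\le0$ and a positive measure $\kappa_j$ with

$$v_j(z)=u_j(z)+\int\log\Big|\frac{z-w}{1-\bar wz}\Big|\,\kappa_j(dw).$$

Evaluation at $0$ shows that $\kappa_j\{|w|\le3/4\}\le1/\log(4/3)$.

The sum of $u_j$ and the integral over $|w|>3/4$ is harmonic and nonpositive on $|z|<3/4$, and it is at least $-1$ at $0$. By Harnack's inequality it is Lipschitz on $|z|\le1/2$ with an absolute constant. The same holds for $z\mapsto\log|1-\bar wz|$. Thus, on $|z|\le1/2$, $v_j$ is the sum of $\int_{|w|\le3/4}\log|z-w|\,\kappa_j(dw)$ and a $C_1$-Lipschitz function, with $C_1$ absolute.

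Put

$$M_j(z)=C_1+\int_{|w|\le3/4}|z-w|^{-1}\kappa_j(dw).$$

The function $1/|z|$ is locally integrable in the plane, so the average of $M_j$ over $|z|\le1/4$ is at most an absolute constant $C_2$. Choose $z$ in that disc with $\sum_jM_j(z)\le JC_2$. Then every $v_j(z)$ is finite. Since $\log|z+\zeta-w|-\log|z-w|\le|\zeta|/|z-w|$,

$$v_j(z+\zeta)\le v_j(z)+JC_2|\zeta|\qquad\text{for }|\zeta|\le1/4 .$$

Let $s=x+xz/2$. Because $1/\eta<x/8$, it follows that $N_j(s+\omega)\le e^{2JC_2}N_j(s)$ for $|\omega|\le1/\eta$. Cauchy's estimate gives $|f'(s)|\le\eta\,e^{2JC_2}N_j(s)$ for all $f\in\mathcal F_j$. Let $\eta\to0$. ∎

**Lemma A.2** (limit formula). *Consider two models that satisfy version (a), each with $\mu_0\ne\mu_1$ and $\ell(\mu)=0$. For every $y\in\mathbb R$ there is one sequence $s_n$ along which (5) holds in both models.*

*Proof.* The first marginal of $\Lambda$ is $\mu_1-\mu\ne0$, so $b$ is well defined. Write $k_y(a)=k(y-a)$.

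*Step 1: a space of test functions.* Choose a bounded open rectangle $\Omega\subset\mathbb C$ that contains $[0,\max(b,\tilde b)]$ and on which $k_y$ and $\tilde k_y$ extend to bounded holomorphic functions. Let $\mathcal B$ consist of the functions on $\Omega\cup[0,\infty)$ that are holomorphic on $\Omega$, Borel on $[0,\infty)$, and have finite norm

$$\|\psi\|=\sup_a\frac{|\psi(a)|}{1+|a|}.$$

This space contains $1$, $k_y$, $\tilde k_y$, and the identity function, which I write as $a$.

For $c\in\Omega$, let $S_c\psi(a)=(\psi(a)-\psi(c))/(a-c)$, with value $\psi'(c)$ at $c$. Then $\sup|S_c\psi|\le C_c\|\psi\|$. This is immediate outside a small disc around $c$ and follows from the maximum principle inside it.

Define linear functionals on $\mathcal B$ by

$$P_s[\psi]=\int\psi(a)e^{-sa}\mu(da),\qquad Q_s[\psi]=\int\psi(a)e^{-sa}\mu_1(da),$$

$$T_s[\psi]=Q_s[\psi]P_s[1]-P_s[\psi]Q_s[1]=\iint\psi(a)e^{-s(a+a')}\,d\Lambda,\qquad V_s=e^{bs}T_s .$$

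Note that $T_s[1]=0$. The norms $\|P_s\|$ and $\|V_s\|$ are bounded on $\operatorname{Re}s>1$, the latter because $a+a'\ge b$ on the support of $\Lambda$.

*Step 2: choice of $s_n$.* Apply Lemma A.1 to $\{s\mapsto P_s[\psi]:\|\psi\|\le1\}$, to $\{s\mapsto V_s[\psi]:\|\psi\|\le1\}$, and to the same two families in the second model. Its hypothesis holds for $P$ with $\psi=1$.

For $V$, the restriction of $\Lambda$ to $\{a+a'<b+\eta\}$ is nonzero and has bounded support. By the Stone–Weierstrass theorem, it has a nonzero integral against $e^{-ua}e^{-x(a+a')}$ for some $u,x\ge0$. Hence the image $\nu$ of $e^{-ua}\Lambda$ under $(a,a')\mapsto a+a'-b$ is nonzero and has $\ell(\nu)<\eta$. Its transform is $V_s[e^{-ua}]$, so a multiple of it belongs to the family.

From now on $s=s_n$, and all $o(1)$ terms are uniform in the test function. The argument is the same in both models. Lemma A.1 gives $\|P_s\|>0$, $\|V_s\|>0$, and

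$$|\partial_sP_s[\chi]|\le o(1)\|P_s\|\|\chi\|,\qquad|\partial_sV_s[\chi]|\le o(1)\|V_s\|\|\chi\|.\tag{A.1}$$

*Step 3: the limit of $P$.* We have $P_s[\psi]-\psi(0)P_s[1]=-\partial_sP_s[S_0\psi]$. By (A.1),

$$|P_s[\psi]-\psi(0)P_s[1]|\le o(1)\|P_s\|\|\psi\| .$$

Taking the supremum over $\|\psi\|\le1$ gives $(1-o(1))\|P_s\|\le|P_s[1]|$. So $P_s[1]\ne0$ for large $n$, and $\bar P_s=P_s/P_s[1]$ satisfies

$$\bar P_s[\psi]=\psi(0)+o(1)\|\psi\|.\tag{A.2}$$

*Step 4: the limit of $T$.* For bounded $\chi\in\mathcal B$, differentiation gives

$$-\partial_sT_s[\chi]=T_s[a\chi]+Q_s[\chi]P_s[a]-P_s[\chi]Q_s[a].$$

Expanding the definition of $T_s$ shows that the last two terms equal $\bar P_s[a]T_s[\chi]-\bar P_s[\chi]T_s[a]$. Therefore

$$-e^{-bs}\partial_sV_s[\chi]=T_s[(a-b)\chi]+\bar P_s[a]\,T_s[\chi]-\bar P_s[\chi]\,T_s[a].$$

Take $\chi=S_b\psi$. Since $T_s[1]=0$, the first term on the right is $T_s[\psi]$. By (A.1), the left side is $o(1)\|T_s\|\|\psi\|$. By (A.2), $\bar P_s[a]=o(1)$ and $\bar P_s[\chi]=\chi(0)+o(1)\|\psi\|$. Hence

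$$T_s[\psi]=(S_b\psi)(0)\,T_s[a]+o(1)\|T_s\|\|\psi\| .$$

Taking the supremum gives $0<\|T_s\|\le2C_b|T_s[a]|$ for large $n$. Consequently

$$\frac{T_s[\psi]}{T_s[a]}\to(S_b\psi)(0),\qquad\frac{\partial_sT_s[a]}{T_s[a]}=\frac{\partial_sV_s[a]}{V_s[a]}-b\to-b .$$

*Step 5: the two ratios.* From (3), $\lambda'=-T_s[a]/P_s[1]^2$ and $\rho-\lambda=T_s[k_y]/(P_s[k_y]P_s[1])$. Also $\bar P_s[k_y]\to k(y)>0$. Thus

$$\frac{\lambda''}{\lambda'}=\frac{\partial_sT_s[a]}{T_s[a]}+2\bar P_s[a]\to-b,\qquad\frac{\rho-\lambda}{-\lambda'}=\frac{T_s[k_y]}{T_s[a]\,\bar P_s[k_y]}\to\frac{(S_bk_y)(0)}{k(y)} .$$

This is (5). ∎

### A.3 Proof of the Theorem

**Version (a).** Shift each model so that $\ell(\mu)=0$. Every characteristic function is nonzero near the origin. Together with (L1), this gives a cancellation rule: *if $\nu$ is a finite signed measure on $[0,\infty)$ and $\nu*K=0$ for a probability measure $K$ on $\mathbb R$, then $\nu=0$.* Applying it to $\nu=\mu_1-\mu_0$ and $K=K_0$ proves part 1.

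For part 2, take two models with the same laws of $(Y_0,Y_1)$ in each group, and let $\mu_0\ne\mu_1$. By part 1, also $\tilde\mu_0\ne\tilde\mu_1$. Equality of the laws of $Y_0$ gives $\mu_1*K_0=\tilde\mu_1*\tilde K_0$ and $\mu*K_0=\tilde\mu*\tilde K_0$. Hence

$$(\mu_1*\tilde\mu-\mu*\tilde\mu_1)*K_0*\tilde K_0=0 .$$

Cancellation yields $\lambda=\tilde\lambda$.

In group $d$, the law of $(Y_0,Y_1)$ is $dy\,[(k_y\mu_d)*K_1(\cdot\mid y)](dy_1)$. So, for almost every $y$,

$$(k_y\mu_d)*K_1(\cdot\mid y)=(\tilde k_y\tilde\mu_d)*\tilde K_1(\cdot\mid y),\qquad d=0,1 .$$

The same cross-multiplication and cancellation give $(k_y\mu_1)*(\tilde k_y\tilde\mu)=(k_y\mu)*(\tilde k_y\tilde\mu_1)$. By dominated convergence this extends to all $y$. Thus $\rho=\tilde\rho$.

Lemma A.2 now shows that $b=\tilde b$ and that the right side of (5) is the same in both models for every $y$. Let $f=\log\tilde k-\log k$. If $b=0$, then $f'=0$. If $b>0$, then $f$ has period $b$.

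In the second case, write $\Delta_\delta$ for the forward difference with step $\delta>0$. If $(\log k)^{(j)}\to0$ at $+\infty$, then $\Delta_\delta^{j'}\log k\to0$ there for every $j'\ge j$. The same holds for $\tilde k$. So for some $j'$ and every $\delta$, the periodic function $\Delta_\delta^{j'}f$ tends to zero and therefore vanishes identically. Letting $\delta\to0$ shows that $f$ is a polynomial. A periodic polynomial is constant.

In both cases $f$ is constant. Since $k$ and $\tilde k$ integrate to one, $k=\tilde k$. Cancellation in $(\mu_d-\tilde\mu_d)*K_0=0$ gives $\mu_d=\tilde\mu_d$.

**Version (b).** Shift so that $K_0=N(0,\sigma_0^2)$. Its characteristic function has no zeros, which gives part 1.

The conditional law of $A$ given $Y_0=y$ in group $d$ is proportional to $e^{-(y-a)^2/(2\sigma_0^2)}\mu_d(da)$, so it has all exponential moments. Differentiating $p_d$ under the integral gives Tweedie's formulas

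$$\mathbb E_d[A\mid Y_0=y]=y+\sigma_0^2(\log p_d)'(y),\qquad\operatorname{Var}_d(A\mid Y_0=y)=\sigma_0^2+\sigma_0^4(\log p_d)''(y).\tag{A.3}$$

For almost every $y$, divide the characteristic function of $Y_1$ given $Y_0=y$ in group 1 by that in group 0. Near the origin, the factor from $K_1(\cdot\mid y)$ cancels. By (A.3), the derivative of the ratio at the origin is $i\sigma_0^2(\log(p_1/p_0))'(y)$. If $\mu_0\ne\mu_1$, then $p_1/p_0$ is not constant, so this identifies $\sigma_0^2$. Deconvolution then identifies $\mu_0$ and $\mu_1$. ∎

## Appendix B: Proofs of the Remaining Identification Results

**Proof of Proposition 1.** Take two observationally equivalent models. If $Y_0$ has the same law in both groups, Theorem 1 gives $\mathbb P_1=\mathbb P_0$ in each model, and the claim follows. Otherwise, after a location shift, the models share $(\mu_0,\mu_1,K_0)$.

I show by induction that they share the law of $(A,\overline Y_j)$ in both groups. This holds for $j=0$. Suppose it holds for $j-1$, where $1\le j\le H$. Let $\Pi_{\overline y}$ be the common conditional law of $A$ given $\overline Y_{j-1}=\overline y$ in group 0. Equality of the observed laws gives

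$$\Pi_{\overline y}*K_j(\cdot\mid\overline y)=\Pi_{\overline y}*\tilde K_j(\cdot\mid\overline y)\qquad\text{for }\mathbb P_0\text{-almost every }\overline y .$$

For almost every $\overline y$, the characteristic function of $\Pi_{\overline y}$ vanishes on no interval. In version (a) this is (L1). In version (b), $\mathbb E_0[e^{|A|}\mid Y_0]$ is finite almost surely, hence so is $\mathbb E_0[e^{|A|}\mid\overline Y_{j-1}]$. The characteristic function is then analytic in a strip.

The characteristic functions of $K_j(\cdot\mid\overline y)$ and $\tilde K_j(\cdot\mid\overline y)$ therefore agree on a dense set, and by continuity everywhere. By absolute continuity, the two kernels also agree for $\mathbb P_1$-almost every $\overline y$. Equation (2) completes the induction. ∎

**Proof of Proposition 2.** Given $(Y_0,D)$, the variable $Y_1-A$ is independent of $A$ and its law does not depend on $D$. Also $L_0'=(\log p_1)'-(\log p_0)'$. Equations (6) and (7) thus follow from (A.3).

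Let $c(y_0)$ be the mean of $K_1(\cdot\mid y_0)$, and let $p_d(y_1\mid y_0)$ be the conditional density of $Y_1$ in group $d$. Tweedie's formula, applied given $(Y_0,D)$, yields

$$\mathbb E_d[A\mid y_0,y_1]=y_1-c(y_0)+\sigma_1^2(y_0)\,\partial_{y_1}\log p_d(y_1\mid y_0).$$

By Bayes' rule, the difference between $d=1$ and $d=0$ is $\sigma_1^2(y_0)\,\partial_{y_1}L_1(y_0,y_1)$. Both groups have positive densities for $\overline Y_1$, and the conditional mean of $Y_2-A$ given $(\overline Y_1,D)$ does not depend on $D$. This proves (8). ∎

**Proof of Theorem 2.** By $R^{DX}_{g,t}$ and the time ordering, no component of $W$ is a descendant of a treatment in period $g$ or later. Consistency therefore gives $W=W(\overline0)$ on $\{G\ge g\}$. On this event, $R^\alpha_m$ yields

$$Y_r(\overline0)=A+h_r(\overline X_r,\overline Y_{r-1}(\overline0),U_{Y_r}),\qquad m\le r\le t .$$

By $R^Y_m$ and the time ordering, $(U,W,\overline D_t)$ is a function of exogenous variables other than $U_{Y_m},\dots,U_{Y_t}$. These shocks are thus mutually independent and independent of $(A,W,\overline D_t)$.

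Condition on $W=w$, and call $\{G=g\}$ group 1 and $\{G>t\}$ group 0. Then $(A,Y_m(\overline0),\dots,Y_t(\overline0))$ follows model (2) with $H=t-m$. All these outcomes are observed in group 0. The first two are observed in group 1, because $m+1<g$.

Now take two observationally equivalent structural models. By OV, a set of values $w$ that is null in group 0 is also null in group 1. Hence the following hold for almost every $w$ in group 1:

- the two conditional models generate the same data;
- both satisfy the same version of $R^K$, by $R^K_m$;
- both satisfy the absolute continuity condition of Proposition 1, by disintegrating OV.

Proposition 1 shows that their counterfactual laws agree for these $w$. Integrating over the observed law of $W$ given $G=g$ completes the proof. ∎

## Appendix C: Proof of Proposition 3

In all examples, treatment can start only in period $g$. Write $D=D_g$.

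**A common last step.** Suppose two models, with fixed effects $A$ and $\tilde A$, generate the same law of $(\overline Y_{g-1},D)$ and satisfy OV. Let $\Pi_{\overline y}$ and $\tilde\Pi_{\overline y}$ be the conditional laws of the fixed effects given $\overline Y_{g-1}=\overline y$ and $D=0$. Complete the models by setting

$$K_g(\cdot\mid\overline y)=\tilde\Pi_{\overline y},\qquad\tilde K_g(\cdot\mid\overline y)=\Pi_{\overline y}.$$

Any kernel can be written as a structural equation through its quantile function. Choose $\tau_g$ so that $Y_g=0$ for the treated.

In both models, $Y_g$ has conditional law $\Pi_{\overline y}*\tilde\Pi_{\overline y}$ among the untreated, so the observed laws agree. The counterfactual means of the treated differ by $\beta-\tilde\beta$, where

$$\beta=\mathbb E\big[A-\mathbb E[A\mid\overline Y_{g-1},D=0]\;\big|\;D=1\big].$$

It suffices to construct pre-treatment models with $\beta\ne\tilde\beta$.

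**Parts 1 and 3.** Let $D,\xi,B_0,B_1,\dots$ be fair coins with values in $\{0,1\}$. Let $N_0,N_1,\dots$ be Poisson with mean one and $Z$ standard normal, with all these variables independent. Take $U=(D,\xi)$ and

$$A=D+\xi/3,\qquad Y_r=A+N_r+B_r/3\quad(r\le g-2),\qquad Y_{g-1}=A+Z .$$

Assumption OV holds because the law of $1+N_r$ is absolutely continuous with respect to that of $N_r$.

For $r\le g-2$, the integer part of $Y_r$ is $D+N_r$ and the fractional part reveals $F_r=\xi+B_r$. The law of $\xi$ given $D$ and these outcomes therefore depends only on the $F_r$ observed so far. So for every $r\le g-1$, the law of $Y_r-D$ given $(\overline Y_{r-1},D)$ does not depend on $D$. The same data thus arise from a model with $\tilde A=D$, for which $\tilde\beta=1$.

Let $F=(F_0,\dots,F_{g-2})$ and $\theta(F,y)=\mathbb E[\xi\mid F,\ \xi/3+Z=y]$. This function is nondecreasing in $y$. It is strictly increasing on the event that all $F_r=1$, which has positive probability. Therefore

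$$\beta=1+\tfrac13\,\mathbb E\big[\theta(F,\xi/3+Z)-\theta(F,1+\xi/3+Z)\big]<1 .$$

For $g\ge2$ this proves part 3.

For $g=1$, the vector $F$ is empty and the first shocks are $Z$ and $\xi/3+Z$. Both have regular densities, which proves part 1 in version (a). For version (b), replace $\xi/3$ by a standard normal variable. Both first shocks are then normal, and $\beta=1/2$ while $\tilde\beta=1$.

**Part 2.** Let $A$ be a fair coin for version (a) and standard normal for version (b). With $Y_{-1}=0$ and independent standard normal $Z_r$, set

$$Y_r=A+Y_{r-1}+Z_r\quad(r\le g-1),\qquad\mathbb P(D=1\mid A,\overline Y_{g-1})=\frac{e^A}{1+e^A}.$$

The likelihood of $\overline Y_{g-1}$ given $A=a$ is proportional to $\exp(aY_{g-1}-ga^2/2)$. Hence $\mathbb P(D=1\mid\overline Y_{g-1})=\pi(Y_{g-1})$ for a function $\pi$ with values in $(0,1)$. Given $\overline Y_{g-1}$, the law of $A$ among the treated is its nondegenerate law among the untreated, reweighted by $e^a$. So $\beta>0$.

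In the second model, set $\tilde A=0$. Draw each $Y_r$, $r\le g-1$, from its conditional law given $\overline Y_{r-1}$ in the first model, and draw $D$ with probability $\pi(Y_{g-1})$. This reproduces the law of $(\overline Y_{g-1},D)$ and has $\tilde\beta=0$. Its first shock has the law of $A+Z_0$, which is a finite normal mixture in version (a) and normal in version (b). The only violation of the assumptions is the arrow $Y_{g-1}\to D_g$.

For the second claim, add $X_g:=Y_{g-1}$ to both models and let treatment in the second model depend on $X_g$ instead. ∎

**Remark C.1** (smoothness alone does not give Theorem 1). Let $q(x)=2+\cos2\pi x$. Let $\xi_1$ be standard normal and let $\xi_2$ have density proportional to $e^{-x^2/2}q(x)$, with $\xi_1,\xi_2,D$ independent. Compare

$$(A,\,Y_0-A)=(\xi_1+2D,\ \xi_2)\qquad\text{with}\qquad(\tilde A,\,Y_0-\tilde A)=(\xi_2+2D,\ \xi_1).$$

Given $Y_0=y$ and $D=d$, the fixed effects have densities proportional to $e^{-(a-d-y/2)^2}q(y-a)$ and $e^{-(a-d-y/2)^2}q(a)$. In both models, the law for $d=1$ is the law for $d=0$ shifted by one. With $K_1(\cdot\mid y)=\tilde\Pi_y$ and $\tilde K_1(\cdot\mid y)=\Pi_y$, the laws of $(Y_0,Y_1)$ therefore agree in both groups. Both first shocks have bounded, positive, analytic densities, yet they are not translates of each other.
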